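# The Sharp Signal Strength for the Oracle Property in Low-Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large the singular values of a rank-$r$ matrix must be for least squares with a SCAD or MCP penalty to have the oracle property. Let $w=\sigma\sqrt{M/n}$, where $\sigma$ is the noise level, $M$ the larger dimension and $n$ the sample size. Gui and Gu (2015) stated an oracle theorem for singular values of order $\sqrt r\,w$. We show that their oracle, which knows the singular subspaces, cannot be matched by any estimator, and we replace it by rank-constrained least squares. Under restricted strong convexity and smoothness, we prove that the global penalized minimizer equals this oracle as soon as the singular values are of order $r^{1/4}w$. The exponent $1/4$ is sharp, even for designs arbitrarily close to a restricted isometry and for every choice of the regularization parameter. For a class of designs with independent, not necessarily Gaussian, entries, order $w$ suffices at the optimal sample size.

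## 1 Introduction

A rank-$r$ matrix $\Theta^*\in\mathbb R^{m_1\times m_2}$ can be estimated from $n$ well-conditioned noisy linear measurements with Frobenius error of order $\sqrt r\,w$, where

$$w=\sigma\sqrt{M/n},\qquad M=\max\{m_1,m_2\}.$$

The nuclear norm penalty attains this rate (Negahban and Wainwright, 2011; Candès and Plan, 2011), and sharp restricted isometry conditions for it are now known (McRae and Zhang, 2026; Zhang, 2026). The rank is a finer target. A Frobenius bound identifies it only if the smallest nonzero singular value $\gamma_r^*$ is at least of order $\sqrt r\,w$, although the noise has spectral norm of order $w$.

In sparse regression, SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) reproduce least squares on the true model once the coefficients exceed the noise level. Gui and Gu (2015) applied these penalties to singular values in a generic observation model. Their oracle theorem requires both $\gamma_r^*$ and the regularization parameter $\lambda$ to be at least of order $\sqrt r\,w$, and it assumes that the error lies in a cone. Its conclusion, like the faster rate that accompanies it, is false as stated (Proposition 3.3). An improvement must therefore correct the conclusion as well as weaken the hypotheses.

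The closest results we know that avoid the factor $\sqrt r$ concern special designs. Wang et al. (2026) prove the oracle property for a fully observed matrix, where the estimator is an explicit function of one singular value decomposition. For standard Gaussian measurements, Stöger and Zhu (2024) control the spectral error of gradient descent by a decoupling argument based on rotation invariance. Li and Huang (2026) and Wu et al. (2026) extend that argument to other algorithms.

In this paper we find the correct order for the generic model. It is governed by

$$\beta=w+\sqrt r\,w^2/\gamma_r^*.\tag{1.1}$$

We prove that the global minimizer equals the rank-constrained least squares estimator whenever $\beta\lesssim\lambda\lesssim\gamma_r^*$, with no cone assumption or side constraint. We then construct nearly isometric designs for which both inequalities are necessary. The threshold is therefore $\gamma_r^*\asymp r^{1/4}w$. We also show that the factor $r^{1/4}$ disappears for a class of designs with independent entries, by an argument that does not use rotation invariance.

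Several ideas are borrowed. Showing that a global solution is sparse, and then that sparse stationary points are unique, is the strategy of Zhang and Zhang (2012) for vectors. McRae (2024) bounds the rank of the matrix Lasso in a similar spirit. Our approximate stationary point is a variant of the primal–dual witness (Loh and Wainwright, 2017). The noise lemma combines Warren's theorem with Maurey's sampling argument, and Law et al. (2021) give a related bound for arbitrary designs.

Section 2 sets up the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

**Notation.** The singular values of $A$ are $\gamma_1(A)\ge\gamma_2(A)\ge\cdots$, padded with zeros. We write $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, and

$$\|A\|_{(j)}=\Big(\sum_{i\le j}\gamma_i(A)^2\Big)^{1/2}=\max\{\langle A,D\rangle:\operatorname{rank}D\le j,\ \|D\|_F\le1\}.$$

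Positive constants $c,C$ may change from line to line. In each proof they depend only on the parameters named in the corresponding statement.

## 2 Low-rank Matrix Estimation with Nonconvex Penalties

### 2.1 The Observation Model

We observe

$$y_i=\langle X_i,\Theta^*\rangle+\epsilon_i,\qquad i=1,\dots,n,$$

or $y=\mathfrak X(\Theta^*)+\epsilon$ for short. The noise $\epsilon\sim N(0,\sigma^2I_n)$ is independent of the design. The matrix $\Theta^*=U^*\Gamma^*V^{*\top}$ has rank $r\ge1$ and nonzero singular values $\gamma_1^*\ge\dots\ge\gamma_r^*$. With $\mathfrak X^*$ the adjoint of $\mathfrak X$, put

$$\mathcal H=\mathfrak X^*\mathfrak X/n,\qquad W=\mathfrak X^*(\epsilon)/n,\qquad\|D\|_n=\|\mathfrak X(D)\|_2/\sqrt n.$$

The loss $\mathcal L_n(\Theta)=\|y-\mathfrak X(\Theta)\|_2^2/(2n)$ has negative gradient

$$G(\Theta)=W-\mathcal H(\Theta-\Theta^*).$$

### 2.2 Examples

**Example 2.1** (Dependent Sampling). In the $\Sigma$-ensemble, the vectors $\operatorname{vec}(X_i)$ are independent $N(0,\Sigma)$ with $\Sigma\succ0$.

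**Example 2.2** (Independent Entries). All entries of $X_1,\dots,X_n$ are i.i.d. with mean zero, variance one and a density. Each is distributed as $\phi(g)$, where $g\sim N(0,1)$ and $\phi$ is nondecreasing and $L$-Lipschitz. This includes Gaussian entries and entries uniform on $[-\sqrt3,\sqrt3]$.

### 2.3 The Estimator and Its Oracle

We study the estimator of Gui and Gu (2015),

$$\widehat\Theta\in\operatorname*{argmin}_{\Theta\in\mathbb R^{m_1\times m_2}}F(\Theta),\qquad F=\mathcal L_n+\mathcal P_\lambda,\qquad\mathcal P_\lambda(\Theta)=\sum_ip_\lambda(\gamma_i(\Theta)).\tag{2.1}$$

An *oracle estimator* knows the rank:

$$\widehat\Theta_O\in\operatorname*{argmin}_{\operatorname{rank}\Theta\le r}\mathcal L_n(\Theta).\tag{2.2}$$

We say that the *oracle property* holds if (2.1) and (2.2) have unique solutions, these coincide, and their rank is $r$.

If $\Theta=U\Gamma V^\top$ is a singular value decomposition containing only the nonzero singular values, define

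$$\partial\mathcal P_\lambda(\Theta)=\{Up_\lambda'(\Gamma)V^\top+Z:\ U^\top Z=0,\ ZV=0,\ \|Z\|_2\le\lambda\}.\tag{2.3}$$

We call $\Theta$ *stationary* if $G(\Theta)\in\partial\mathcal P_\lambda(\Theta)$. For the penalties considered below, every local minimizer of $F$ is stationary (Appendix A).

## 3 Main Theory

We make one assumption on the design and one on the penalty.

**Assumption 3.1** (Restricted Strong Convexity and Smoothness). There are $0<\kappa\le\rho$ and an integer $k$ such that

$$\kappa\|D\|_F^2\le\|D\|_n^2\le\rho\|D\|_F^2\qquad\text{whenever }\operatorname{rank}D\le k.$$

**Assumption 3.2.** The function $p_\lambda$ is continuously differentiable on $[0,\infty)$, and for constants $\zeta,b>0$:

(i) $p_\lambda(0)=0$ and $p_\lambda'(0)=\lambda>0$;

(ii) $0\le p_\lambda'(t)-p_\lambda'(t')\le\zeta(t'-t)$ for $t'\ge t\ge0$;

(iii) $p_\lambda'(t)=0$ for $t\ge\nu:=b\lambda$.

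Assumption 3.1 is the usual rank-restricted form of the conditions that Gui and Gu impose on a cone. SCAD satisfies Assumption 3.2 with $\zeta=1/(b-1)$, and MCP with $\zeta=1/b$. In general $b\zeta\ge1$.

### 3.1 Results for the Generic Observation Model

In this subsection the design is fixed. We first explain why (2.2) is the right oracle.

Gui and Gu use least squares over $\mathcal F=\{U^*AV^{*\top}:A\in\mathbb R^{r\times r}\}$, and their bounds lead to the rate $r\sigma/\sqrt n$. Their proofs split a matrix into its projections onto $\mathcal F$ and onto $\{Z:U^{*\top}Z=0,\ ZV^*=0\}$. This omits the two off-diagonal blocks, and the omission cannot be repaired.

**Proposition 3.3.**

(a) There is an instance that satisfies the hypotheses of Theorems 3.4 and 3.5 of Gui and Gu (2015) and violates both conclusions.

(b) Let $r<M$, and suppose $\|D\|_n^2\le\rho\|D\|_F^2$ whenever $\operatorname{rank}D\le r$. For every estimator $\check\Theta$ and every $\gamma>0$,

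$$\sup_{\operatorname{rank}\Theta^*=r,\ \gamma_r^*\ge\gamma}\mathbb P\Big(\|\check\Theta-\Theta^*\|_F^2\ge\frac{\sigma^2r(M-r)}{6\rho n}\Big)\ge\frac12.$$

Large singular values thus cannot remove the variance of order $rw^2$. They do remove the shrinkage bias, as the following corrected bound shows.

**Theorem 3.4** (General Singular Values). Suppose Assumptions 3.1 and 3.2 hold with $\zeta<\kappa$ and $k\ge144\rho br$. There is a universal constant $C$ such that, if $\lambda\ge C\sqrt\rho\,w$, the following holds with probability at least $1-2e^{-M}$. Problem (2.1) has a unique solution $\widehat\Theta$. It has rank at most $k/2$, it is the only stationary point of rank at most $k/2$, and

$$\|\widehat\Theta-\Theta^*\|_F\le\frac{C\sqrt{\rho r}\,w+\big(\sum_{i\le r}p_\lambda'(\gamma_i^*)^2\big)^{1/2}}{\kappa-\zeta}.$$

The second term in the numerator is at most $\lambda\sqrt{r_2}$, where $r_2$ counts the singular values of $\Theta^*$ in $(0,\nu)$.

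For the main theorem, let $\mathcal T=\{U^*A^\top+A'V^{*\top}\}$ be the tangent space at $\Theta^*$ to the rank-$r$ matrices. Let $\Pi_{\mathcal T}$ be the projection onto it, and let $\mathcal H_{\mathcal T}=\Pi_{\mathcal T}\mathcal H|_{\mathcal T}$. The error of least squares over $\mathcal T$ is

$$\Delta_{\mathcal T}=\mathcal H_{\mathcal T}^{-1}\Pi_{\mathcal T}W\sim N(0,\sigma^2\mathcal H_{\mathcal T}^{-1}/n).$$

**Theorem 3.5** (Oracle Property). Suppose Assumptions 3.1 and 3.2 hold with $\zeta<\kappa$ and $k\ge144\rho br$. There is $C=C(\kappa,\rho,\zeta)\ge1$ such that the following hold with probability at least $1-4e^{-M}$.

(a) If $\lambda\ge Cw$ and $\gamma_r^*\ge\nu+Cw$, then

$$\|\widehat\Theta-\Theta^*-\Delta_{\mathcal T}\|_F\le C\sqrt r\,w^2/\gamma_r^*.$$

(b) If, with $\beta$ as in (1.1),

$$\lambda\ge C\beta\qquad\text{and}\qquad\gamma_r^*\ge\nu+C\beta,\tag{3.1}$$

then the oracle property holds and $\|\widehat\Theta-\Theta^*\|_2\le C\beta$.

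In particular, (3.1) holds if $\lambda\ge2Cr^{1/4}w$ and $\gamma_r^*\ge(b+1)\lambda$.

Both requirements of Gui and Gu are thus lowered from $\sqrt r\,w$ to $r^{1/4}w$. At their signal strength $\gamma_r^*\gtrsim\sqrt r\,w$, one may take $\lambda\asymp w$. No condition is placed on $\gamma_1^*/\gamma_r^*$.

Part (a) also identifies the leading constant of the loss. Since $\dim\mathcal T\ge rM$, the norm $\|\Delta_{\mathcal T}\|_F$ concentrates at a value of order $\sqrt r\,w$. Hence, as $M\to\infty$ and $\gamma_r^*/w\to\infty$ with $\kappa,\rho,\zeta$ fixed,

$$\|\widehat\Theta-\Theta^*\|_F^2=(1+o_P(1))\,\sigma^2\operatorname{tr}(\mathcal H_{\mathcal T}^{-1})/n.$$

This is the Cramér–Rao value for the rank-$r$ model.

The next theorem shows that (3.1) cannot be weakened in order.

**Theorem 3.6** (Sharpness). Fix $\zeta\in(0,1)$, $0<\theta\le(1-\zeta)/10$ and an integer $K\ge1$. There are $c,C$, depending only on these, with the following property. Let $r\ge C$, $m_1=m_2=m\ge2r+1$ and $n>m^2$. Then there is a design satisfying Assumption 3.1 with

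$$k=Kr,\qquad\kappa=1-\theta,\qquad\rho=1+2\theta,$$

for which the following is true. If $\Theta^*=\operatorname{diag}(\gamma I_r,0)$ with $\gamma\ge Cw$, then with probability at least $1-Ce^{-cm}$, simultaneously for all $\lambda$ and all penalties satisfying Assumption 3.2 with this $\zeta$:

(a) If some stationary point is an oracle estimator, then $c\beta\le\lambda\le\gamma$. In particular, if $\gamma<\sqrt c\,r^{1/4}w$, the oracle property fails for every $\lambda$.

(b) If $\lambda<c\beta$ and $\gamma\ge\nu+2\lambda+Cw$, then every stationary point has rank greater than $r$.

For large $K$, these designs satisfy the design hypotheses of Theorem 3.5. The conclusion is simultaneous in $\lambda$, so data-driven tuning does not help.

The obstruction is curvature. A tangent error of spectral norm $w$ forces a normal displacement of Frobenius norm $\sqrt r\,w^2/\gamma$. A restricted isometry can map a fixed fraction of this displacement onto a single rank-one direction of the gradient, and $\lambda$ has to dominate it.

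### 3.2 Results for Specific Examples

#### 3.2.1 Matrix Sensing With Dependent Sampling

**Corollary 3.7.** Consider Example 2.1 under Assumption 3.2.

(a) Let $\zeta<\lambda_{\min}(\Sigma)/2$. There is $C$, depending only on $\zeta$, $b$ and the extreme eigenvalues of $\Sigma$, such that $n\ge CrM$ and (3.1) imply the oracle property with probability at least $1-6e^{-M}$.

(b) Let $\zeta,\theta$ be as in Theorem 3.6, and let $c,C$ be its constants for $K=3$. For $r\ge C$ and $m_1=m_2=2r+1$, there is $\Sigma$ with spectrum in $[1-\theta,1+2\theta]$ for which the following holds. Let $\Theta^*=\operatorname{diag}(\gamma I_r,0)$ with $Cw\le\gamma<\sqrt c\,r^{1/4}w$, and let $n\to\infty$ with $w$ fixed. Then

$$\limsup_n\mathbb P(\text{the oracle property holds for some }\lambda)\le Ce^{-cr}.$$

#### 3.2.2 Matrix Sensing With Independent Entries

Randomness of the design alone therefore does not remove the factor $r^{1/4}$. In the setting of Example 2.2, it does disappear.

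**Theorem 3.8.** Consider Example 2.2 under Assumption 3.2 with $\zeta<1$. There are $c,C$, depending only on $L,\zeta,b$, such that if $n\ge CrM$ and $\lambda\ge Cw$, the following holds with probability at least $1-Ce^{-cM}$. The solution $\widehat\Theta$ is unique, and

$$\operatorname{rank}\widehat\Theta\le r,\qquad\|\widehat\Theta-\Theta^*\|_2\le2\lambda,\qquad\|(\mathcal H-I)(\widehat\Theta-\Theta^*)\|_2\le C\lambda\sqrt{rM/n}.$$

If moreover $\gamma_r^*\ge\nu+\lambda$, then the oracle property holds on the same event.

**Remark 3.9.** The three displayed conclusions need no condition on the singular values. Using restricted isometry alone, the last bound acquires a factor $\sqrt r$, and the argument then needs $n\gtrsim r^2M$.

## 4 Conclusions

Under restricted strong convexity and smoothness, folded concave spectral penalties reproduce rank-constrained least squares at signal strength $r^{1/4}\sigma\sqrt{M/n}$, and in general at no smaller order. For the designs of Example 2.2, order $\sigma\sqrt{M/n}$ suffices.

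The lower bound concerns the estimators (2.1), not every method of estimating the rank. Our results do not cover matrix completion with missing entries, where Assumption 3.1 fails, and Theorem 3.8 does not cover discrete entries.

## A Background

We use Weyl's inequalities, Gaussian concentration and Dudley's entropy bound (see Vershynin, 2018), together with the following three facts.

**Spectral functions** (Lewis, 1995). Let $f$ be even and convex on $\mathbb R$. Then $\Theta\mapsto\sum_if(\gamma_i(\Theta))$ is convex. Its subgradients are the matrices $U\operatorname{diag}(g)V^\top$, where $g_i\in\partial f(\gamma_i(\Theta))$ and $(U,V)$ comes from any full singular value decomposition of $\Theta$.

Take $f(t)=p_\lambda(|t|)+\zeta t^2/2$. It follows that $\mathcal P_\lambda+\frac\zeta2\|\cdot\|_F^2$ is convex, with subdifferential $\partial\mathcal P_\lambda(\Theta)+\zeta\Theta$. Hence local minimizers of $F$ are stationary, and

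$$\langle G-G',\Theta-\Theta'\rangle\ge-\zeta\|\Theta-\Theta'\|_F^2\quad\text{for }G\in\partial\mathcal P_\lambda(\Theta),\ G'\in\partial\mathcal P_\lambda(\Theta').\tag{A.1}$$

Every element of $\partial\mathcal P_\lambda(\Theta)$ has spectral norm at most $\lambda$.

**Nets.** Suppose a random matrix $Z$ satisfies $\mathbb P(u^\top Zv>x)\le e^{-x^2/(2s^2)}$ for all unit vectors $u,v$ and all $x>0$. A union bound over $1/4$-nets of the two spheres gives

$$\mathbb P\big(\|Z\|_2>Cs\sqrt{M+x}\big)\le e^{-x},\qquad\mathbb E\|Z\|_2^4\le Cs^4M^2.\tag{A.2}$$

**Matrix deviation** (Liaw et al., 2017). Let $A$ have $n$ independent isotropic rows with sub-Gaussian norm at most $K_0$. Let $S$ be a bounded set of radius $R$ and Gaussian width $\ell(S)$. With probability at least $1-2e^{-x^2}$,

$$\sup_{v\in S}\big|\|Av\|_2-\sqrt n\|v\|_2\big|\le CK_0^2\big(\ell(S)+xR\big).\tag{A.3}$$

The matrices of rank at most $k$ and unit Frobenius norm have Gaussian width at most $2\sqrt{kM}$.

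## B Proof of the Main Results

### B.1 Proof of Proposition 3.3

(a) Take $m_1=m_2=2$ and the four measurements $2e_je_l^\top$, so that $\mathcal H=I$. Use MCP with $b=2$ and $\lambda=4$. Let $\Theta^*=10e_1e_1^\top$, and choose the noise so that $W=e_1e_2^\top$. This is allowed because the two theorems are deterministic.

The objective is strongly convex. The matrix $\Theta^*+W$ has rank one, its singular value exceeds $\nu=8$, and $G(\Theta^*+W)=0$. Hence $\widehat\Theta=\Theta^*+W$.

The error has zero $(2,2)$ entry, so it lies in the cone of Gui and Gu. Their conditions $\lambda\ge4\|W\|_2$ and $\gamma_1^*\ge\nu+2\|W\|_2$ also hold. Since $\Pi_{\mathcal F}W=0$ and $r_2=0$, both theorems assert that $\widehat\Theta=\Theta^*$, which is false.

(b) Assume $m_2=M$, transposing if necessary. Consider

$$\Theta^*=\begin{pmatrix}\gamma I_r&A\\0&0\end{pmatrix},$$

where $A$ has $d=r(M-r)$ independent $N(0,\sigma^2/(n\rho))$ entries. Every such matrix has rank $r$ and $\gamma_r^*\ge\gamma$.

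The posterior law of $A$ is Gaussian with covariance at least $\sigma^2I/(2n\rho)$. By Anderson's inequality, any ball of squared radius $\sigma^2d/(6n\rho)$ has posterior probability at most $\mathbb P(\chi_d^2\le d/3)$. This is at most $1/2$, because the median of $\chi_d^2$ exceeds $d-2/3$. Averaging over the data proves the claim. □

### B.2 Proof of Theorem 3.4

We need two lemmas, which are proved in Appendix D.

**Lemma B.1** (Stability). Let Assumptions 3.1 and 3.2 hold with $\zeta<\kappa$. If $\Theta$ is stationary, $G'\in\partial\mathcal P_\lambda(\Theta')$ and $\operatorname{rank}(\Theta-\Theta')\le j\le k$, then

$$(\kappa-\zeta)\|\Theta-\Theta'\|_F\le\|G(\Theta')-G'\|_{(j)}.$$

**Lemma B.2** (Noise). Let Assumption 3.1 hold, and put $\omega=C_0w$ for a suitable universal constant $C_0$. With probability at least $1-2e^{-M}$, we have $\|W\|_2\le\omega\sqrt\rho$ and

$$\langle W,D_1+D_2\rangle\le\omega\sqrt{2j}\,\|D_1+D_2\|_n+\omega\sqrt{2\rho}\,\|D_2\|_*$$

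for all $j\ge1$, all $D_1$ of rank at most $j$, and all $D_2$.

*Proof of Theorem 3.4.* Work on the event of Lemma B.2, with $\lambda\ge4\omega\sqrt\rho$. Note that $\rho b>\zeta b\ge1$.

Call a nonzero singular value *small* if it is at most $t_0=\lambda/(2\zeta)$, and *large* otherwise. For small $t$ we have $p_\lambda'(t)\ge\lambda/2$ and $p_\lambda(t)\ge\lambda t/2$. For large $t$ we have $p_\lambda(t)\ge\lambda^2/(4\rho)$. For all $t$ we have $p_\lambda(t)\le b\lambda^2$.

**Existence.** Suppose $F(\Theta)\le F(\Theta^*)$, and put $\Delta=\Theta-\Theta^*$. Let $j$ be the number of large singular values of $\Theta$, and let $\Theta_s$ be the part of $\Theta$ formed by the small ones. Apply Lemma B.2 with $D_2=\Theta_s$ and $D_1=\Delta-\Theta_s$, which has rank at most $j+r$:

$$\begin{aligned}\tfrac12\|\Delta\|_n^2+\frac{j\lambda^2}{4\rho}+\frac\lambda2\|\Theta_s\|_*&\le\langle W,\Delta\rangle+rb\lambda^2\\&\le\tfrac14\|\Delta\|_n^2+2(j+r)\omega^2+\omega\sqrt{2\rho}\,\|\Theta_s\|_*+rb\lambda^2.\end{aligned}$$

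Since $2\omega^2\le\lambda^2/(8\rho)$ and $\omega\sqrt{2\rho}\le\lambda/2$, this gives

$$16\rho\|\Delta\|_n^2/\lambda^2+8j\le72\rho br\le k/2.\tag{B.1}$$

In particular $j+r\le k$. Both $\|\Delta\|_n$ and $\Theta_s$ are bounded, so Assumption 3.1 bounds $\Delta-\Theta_s$. The sublevel set is therefore compact, and a global minimizer exists.

**Rank.** Let $\Theta$ be a global minimizer with $l$ small singular values, and put $l'=\min\{l,k\}$. Let $A=\sum u_iv_i^\top$, summed over $l'$ of the corresponding singular pairs. Stationarity and $\|W\|_2\le\lambda/4$ give

$$l'\lambda/2\le\langle G(\Theta),A\rangle\le l'\lambda/4+\sqrt{\rho l'}\,\|\Delta\|_n.$$

Thus $l'\le16\rho\|\Delta\|_n^2/\lambda^2$, and (B.1) yields $l'+j\le k/2$. It follows that $l'=l$ and $\operatorname{rank}\Theta\le k/2$.

**Uniqueness and error.** By Lemma B.1, any two stationary points of rank at most $k/2$ coincide. Now apply that lemma with $\Theta'=\Theta^*$ and

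$$G'=U^*p_\lambda'(\Gamma^*)V^{*\top}+\Pi_{\mathcal T^\perp}W\in\partial\mathcal P_\lambda(\Theta^*).$$

We have $G(\Theta^*)-G'=\Pi_{\mathcal T}W-U^*p_\lambda'(\Gamma^*)V^{*\top}$ and $\|\Pi_{\mathcal T}W\|_F\le\sqrt{2r}\|W\|_2$. The error bound follows. □

### B.3 Proof of Theorem 3.5

Write $\gamma=\gamma_r^*$ and $G_{\mathcal T}=G(\Theta^*+\Delta_{\mathcal T})$. The normal equations give $G_{\mathcal T}\in\mathcal T^\perp$.

**Step 1: The linear problem.** Matrices in $\mathcal T$ have rank at most $2r$, so $\mathcal H_{\mathcal T}\succeq\kappa I$. For unit vectors $u,v$, the variable $u^\top\Delta_{\mathcal T}v$ is therefore centered Gaussian with variance at most $\sigma^2/(n\kappa)$.

The residual $\epsilon-\mathfrak X(\Delta_{\mathcal T})$ is an orthogonal projection of $\epsilon$. Hence $u^\top G_{\mathcal T}v$ is centered Gaussian with variance at most $\sigma^2\rho/n$. By (A.2), with probability at least $1-2e^{-M}$,

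$$\|\Delta_{\mathcal T}\|_2\le C_1w,\qquad\|G_{\mathcal T}\|_2\le C_1w.$$

We work on this event and that of Theorem 3.4. Take the constant in the theorem large enough that $\lambda,\gamma\ge2C_1w$.

**Step 2: An approximate stationary point.** In orthonormal bases extending $U^*$ and $V^*$, write

$$\Theta^*+\Delta_{\mathcal T}=\begin{pmatrix}A&\Delta_{12}\\\Delta_{21}&0\end{pmatrix},\qquad G_{\mathcal T}=\begin{pmatrix}0&0\\0&Z\end{pmatrix}.$$

Then $\gamma_r(A)\ge\gamma-C_1w\ge\gamma/2$. The matrices $K_1=\Delta_{21}A^{-1}$ and $K_2=A^{-1}\Delta_{12}$ have spectral norm at most $2C_1w/\gamma\le1$. Define

$$\Theta'=\begin{pmatrix}I\\K_1\end{pmatrix}A\begin{pmatrix}I&K_2\end{pmatrix},\qquad G'=\begin{pmatrix}-K_1^\top\\I\end{pmatrix}Z\begin{pmatrix}-K_2^\top&I\end{pmatrix}.$$

The matrix $\Theta'$ has rank $r$, and $\gamma_r(\Theta')\ge\gamma_r(A)\ge\nu$. Also $\Theta'^\top G'=0$, $G'\Theta'^\top=0$ and $\|G'\|_2\le2C_1w\le\lambda$. Thus $G'\in\partial\mathcal P_\lambda(\Theta')$.

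The only nonzero block of $N=\Theta'-\Theta^*-\Delta_{\mathcal T}$ is $K_1\Delta_{12}$. The nonzero blocks of $G'-G_{\mathcal T}$ are $K_1^\top ZK_2^\top$, $-K_1^\top Z$ and $-ZK_2^\top$. Each of these four blocks has rank at most $r$ and spectral norm at most $Cw^2/\gamma$. Therefore

$$\|N\|_F+\|G'-G_{\mathcal T}\|_F\le C\sqrt r\,w^2/\gamma.$$

By Cauchy–Schwarz, $\|\mathcal HD\|_{(k)}\le\rho\|D\|_F$ whenever $\operatorname{rank}D\le k$. Since $G(\Theta')-G'=G_{\mathcal T}-G'-\mathcal HN$, Lemma B.1 gives

$$\|\widehat\Theta-\Theta'\|_F\le C\sqrt r\,w^2/\gamma.$$

Together with the bound on $N$, this proves (a).

**Step 3: Exact equality.** We have

$$\widehat\Theta-\Theta^*=\Delta_{\mathcal T}+N+(\widehat\Theta-\Theta'),\qquad G(\widehat\Theta)=G_{\mathcal T}-\mathcal HN-\mathcal H(\widehat\Theta-\Theta').$$

Both matrices therefore have spectral norm at most $C_2\beta$, where $C_2$ depends only on $\kappa,\rho,\zeta$. In particular $\gamma_{r+1}(\widehat\Theta)\le C_2\beta$. If this singular value were positive, (2.3) would give

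$$C_2\beta\ge\|G(\widehat\Theta)\|_2\ge p_\lambda'(\gamma_{r+1}(\widehat\Theta))\ge\lambda-\zeta C_2\beta.$$

This contradicts (3.1) once $C>(1+\zeta)C_2$. Moreover $\gamma_r(\widehat\Theta)\ge\gamma-C_2\beta\ge\nu$.

Thus $\widehat\Theta$ has rank $r$, and its penalty $rp_\lambda(\nu)$ is the largest possible among matrices of rank at most $r$. For any other such matrix $\Theta$,

$$\mathcal L_n(\Theta)-\mathcal L_n(\widehat\Theta)\ge F(\Theta)-F(\widehat\Theta)>0.\tag{B.2}$$

So $\widehat\Theta$ is the unique oracle estimator. □

### B.4 Proof of Theorem 3.6

**The design.** Partition matrices into blocks of sizes $r$ and $m-r$. Put

$$\mathcal H_0(D)=D+\theta D^\top,\qquad J=\operatorname{diag}(0,I_{m-r}),\qquad B=\theta\big(e_me_m^\top+J/\sqrt k\big).$$

The operator $\mathcal H_0$ is self-adjoint with eigenvalues $1\pm\theta$, and $\mathcal H_0^{-1}(D)=(D-\theta D^\top)/(1-\theta^2)$. So $\mathcal H_0^{-1}$ expands any transposition-invariant seminorm by a factor of at most $1/(1-\theta)$.

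Use the $m^2$ measurements $\sqrt n\,\mathcal H_0^{1/2}(e_je_l^\top)$ and one measurement $\sqrt n\,B$. Let any remaining measurements be zero. Then $\mathcal H=\mathcal H_0+\langle B,\cdot\rangle B$. Since $\|B\|_{(k)}\le2\theta$ and $4\theta^2\le\theta$, Assumption 3.1 holds with the stated constants.

Let $s=\sigma/\sqrt n$, so that $w=s\sqrt m$. Then $W=W_0+\xi B$, where $\xi\sim N(0,s^2)$ and $W_0=s\mathcal H_0^{1/2}(Z)$ for a standard Gaussian matrix $Z$. Put $E=\mathcal H_0^{-1}(W_0)$. With probability at least $1-Ce^{-cm}$,

$$\|W_0\|_2\le4w,\quad|\xi|\le w,\quad\|(W_0-W_0^\top)_{22}\|_2\ge w/2,\quad\operatorname{tr}(E_{21}E_{12})\le-\theta rw^2/4.\tag{B.3}$$

The first two bounds are standard Gaussian estimates. For the third, note that $W_0-W_0^\top=s\sqrt{1-\theta}\,(Z-Z^\top)$, and apply a chi-square bound to one column of the block.

For the fourth, $E$ has covariance $s^2\mathcal H_0^{-1}$. The trace is therefore a sum of $r(m-r)$ independent products $E_{jl}E_{lj}$. Each has mean $-\theta s^2/(1-\theta^2)$ and sub-exponential norm at most $Cs^2$. The total mean is at most $-\theta rw^2/2$, and Bernstein's inequality applies.

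The rest of the argument is deterministic.

**Lemma B.3.** Assume (B.3), $r\ge C$ and $\gamma\ge Cw$. Suppose that $\Theta$, $G=G(\Theta)$ and a number $\lambda\ge0$ satisfy

$$\operatorname{rank}\Theta\le r,\qquad\Theta^\top G=0,\qquad G\Theta^\top=0,\qquad\|G\|_2\le\lambda\le\zeta\gamma_r(\Theta).\tag{B.4}$$

Then $c\beta\le\lambda\le\gamma$.

*Proof.* Put $\Delta=\Theta-\Theta^*$, $t=\xi-\langle B,\Delta\rangle$ and $Y=\Theta^*+tB/(1+\theta)$. For any $\Theta$, the definition of $G$ gives

$$G=W_0+tB-\mathcal H_0(\Delta),\qquad\Theta=Y+\mathcal H_0^{-1}(W_0-G).\tag{B.5}$$

**Step 1: Upper bounds on $t$ and $\lambda$.** By (B.5), $\Theta+G-Y=\mathcal H_0^{-1}(W_0+\theta G^\top)$. This matrix has spectral norm at most $5w+2\theta\lambda$.

By (B.4), $\gamma_r(\Theta+G)\ge\lambda/\zeta\ge(1+10\theta)\lambda$ and $\gamma_{r+1}(\Theta+G)\le\lambda$. Hence

$$\gamma_r(Y)\ge(1+8\theta)\lambda-5w,\qquad\gamma_{r+1}(Y)\le(1+2\theta)\lambda+5w.\tag{B.6}$$

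The matrix $Y$ is diagonal. Its singular values are $\gamma$ with multiplicity $r$, one value $a=|t|\,\|B\|_2/(1+\theta)$, and a value $a'\le a$ with multiplicity $m-r-1\ge r$.

Suppose $a\ge\gamma$. Since $r\ge2$, we get $\gamma_r(Y)=\gamma_{r+1}(Y)=\max\{\gamma,a'\}$. Then (B.6) gives $6\theta\lambda\le10w$ and $\gamma\le(1+2\theta)\lambda+5w$. This contradicts $\gamma\ge Cw$ for large $C$.

Therefore $\gamma_r(Y)=\gamma$ and $\gamma_{r+1}(Y)=a\ge\theta|t|/(1+\theta)$. We may assume $5w\le\theta\gamma$, and (B.6) yields

$$|t|\le C(\lambda+w),\qquad\lambda\le\frac{1+\theta}{1+8\theta}\,\gamma\le(1-3\theta)\gamma.\tag{B.7}$$

**Step 2: The error has spectral norm $O(w)$.** Let $U=(e_1,\dots,e_r)$. Define the transposition-invariant seminorm $|D|_U=\max\{\|DU\|_2,\|D^\top U\|_2\}$, and note that $|B|_U=0$. The orthogonality relations in (B.4) give

$$\gamma\,GU=-G\Delta^\top U,\qquad\gamma\,G^\top U=-G^\top\Delta U.\tag{B.8}$$

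So $|G|_U\le(1-3\theta)|\Delta|_U$. By (B.5), $(1-\theta)|\Delta|_U\le4w+|G|_U$. Combining the two gives $|\Delta|_U\le2w/\theta$.

It follows that $\Theta_{11}$ is invertible, with $\|\gamma\Theta_{11}^{-1}-I\|_2\le Cw/\gamma$. Since $\operatorname{rank}\Theta\le r$,

$$\Theta_{22}=\Delta_{21}\Theta_{11}^{-1}\Delta_{12},\qquad\|\Theta_{22}\|_2\le Cw^2/\gamma,\qquad\|\Delta\|_2\le Cw.\tag{B.9}$$

Take the antisymmetric part of the $(2,2)$ block in the first identity of (B.5). As $B$ is symmetric, we obtain $2\lambda\ge w/2-Cw^2/\gamma$. Hence

$$\lambda\ge w/8.\tag{B.10}$$

**Step 3: The normal block has a large trace.** By (B.5), (B.7) and (B.9),

$$G=t\theta e_me_m^\top+G_1,\qquad|t|\le C\gamma,\qquad\|G_1\|_2\le C(w+\gamma/\sqrt r).$$

Substitute this into the right-hand sides of (B.8). The rank-one term contributes at most $C\gamma w$ in Frobenius norm, and $G_1$ contributes at most $C\sqrt r\,w\|G_1\|_2$. Thus $\|GU\|_F+\|G^\top U\|_F\le C\beta$.

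The off-diagonal blocks of $Y$ vanish, so (B.5) gives

$$\|\Delta_{21}-E_{21}\|_F+\|\Delta_{12}-E_{12}\|_F\le C\beta.$$

Each of these four blocks has Frobenius norm at most $C\sqrt r\,w$. By (B.9),

$$\big|\gamma\operatorname{tr}\Theta_{22}-\operatorname{tr}(E_{21}E_{12})\big|\le C\sqrt r\,w\beta+Crw^3/\gamma\le Crw^2\big(r^{-1/2}+w/\gamma\big).$$

For $r$ and $\gamma/w$ large enough, (B.3) now implies $\gamma\operatorname{tr}\Theta_{22}\le-\theta rw^2/8$.

Finally, $t=\xi-\theta e_m^\top\Delta e_m-\theta k^{-1/2}\operatorname{tr}\Theta_{22}$. By (B.7) and (B.10),

$$\frac{\theta^2\sqrt r\,w^2}{8\sqrt K\,\gamma}\le|t|+Cw\le C\lambda.$$

Together with (B.10) this gives $\lambda\ge c\beta$, and (B.7) gives $\lambda\le\gamma$. □

*Proof of Theorem 3.6.* Work on the event (B.3).

(a) Let $\Theta$ be a stationary oracle estimator, and put $G=G(\Theta)$. Varying $\Theta$ along $(I+hA)\Theta$ and $\Theta(I+hA)$ shows that $G\Theta^\top=0$ and $\Theta^\top G=0$.

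If $\operatorname{rank}\Theta<r$, rank-one variations give $G=0$. Then (B.4) holds with $0$ in place of $\lambda$, which Lemma B.3 excludes.

So the rank is $r$, and (2.3) forces $p_\lambda'(\gamma_r(\Theta))=0$. By Assumption 3.2, $\lambda\le\zeta\gamma_r(\Theta)$. Thus (B.4) holds, and $c\beta\le\lambda\le\gamma$. These inequalities imply $\gamma^2\ge c\sqrt r\,w^2$.

(b) At a stationary point $\|G\|_2\le\lambda$. Since $\gamma_r(Y)\ge\gamma$, (B.5) gives $\gamma_r(\Theta)\ge\gamma-5w-2\lambda\ge\nu$. So the rank is at least $r$. If it were exactly $r$, then (2.3) and $\zeta\nu\ge\lambda$ would give (B.4). Lemma B.3 would then give $\lambda\ge c\beta$, contrary to assumption. □

## C Proof of the Results for Specific Examples

### C.1 Matrix Sensing With Dependent Sampling

*Proof of Corollary 3.7.* (a) Put $\kappa=\lambda_{\min}(\Sigma)/2$, $\rho=2\lambda_{\max}(\Sigma)$ and $k=\lceil144\rho br\rceil$. Apply (A.3) with $x=\sqrt M$ to the image under $\Sigma^{1/2}$ of the unit matrices of rank at most $k$. This set has width at most $2\sqrt{\lambda_{\max}(\Sigma)kM}$. For $n\ge CrM$, Assumption 3.1 therefore holds with probability at least $1-2e^{-M}$. Apply Theorem 3.5 conditionally on the design.

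(b) Let $\Sigma$ be the operator $\mathcal H$ of Section B.4 with $K=3$. Since $k\ge m$, its spectrum lies in $[1-\theta,1+2\theta]$.

Let $\mathcal O$ be the set of pairs $(\mathcal H,W)$, with $\mathcal H\succ0$, for which (B.4) has a solution $(\Theta,\lambda)$. Any solution satisfies $\langle G,\Theta\rangle=0$, that is,

$$\langle\Theta,\mathcal H\Theta\rangle=\langle W+\mathcal H\Theta^*,\Theta\rangle.$$

Solutions are thus locally bounded, and $\mathcal O$ is closed relative to $\{\mathcal H\succ0\}$.

For $n\ge m^2$, the $\Sigma$-ensemble has $\mathcal H\succ0$ almost surely. By the proof of Theorem 3.6(a), the oracle property for any $\lambda$ then implies $(\mathcal H,W)\in\mathcal O$.

Given the design, $W\sim N(0,s^2\mathcal H)$, and $\mathcal H\to\Sigma$ almost surely. So $(\mathcal H,W)$ converges in law to the pair of Section B.4. By Lemma B.3, that pair lies in $\mathcal O$ with probability at most $Ce^{-cr}$. The portmanteau theorem completes the proof. □

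### C.2 Matrix Sensing With Independent Entries

*Proof of Theorem 3.8.* Put $\delta=\sqrt{rM/n}$. By enlarging the constant in the theorem, we may take $\delta$ and $w/\lambda$ as small as needed. Regard $z=(X_1,\dots,X_n,\epsilon/\sigma)$ as a point of Euclidean space. It has a density, and it is a $\max\{L,1\}$-Lipschitz image of a standard Gaussian vector.

**Step 1: A good set and a cutoff.** Let $k=\lceil288br\rceil$. Let $\mathcal G_0$ be the set of $z$ for which

$$\big|\|D\|_n-\|D\|_F\big|\le C_1\delta\|D\|_F\ \ (\operatorname{rank}D\le k),\qquad\|\epsilon\|_2\le2\sigma\sqrt n,\qquad\|W\|_2\le C_1w.$$

By (A.3), a chi-square bound and (A.2), we have $\mathbb P(\mathcal G_0)\ge1-Ce^{-cM}$ for a suitable $C_1$. Define

$$\mathcal G=\{z:\operatorname{dist}(z,\mathcal G_0)<2\sqrt{rM}\},\qquad\chi(z)=\big(1-\operatorname{dist}(z,\mathcal G_0)/\sqrt{rM}\big)_+.$$

The set $\mathcal G$ is bounded and open.

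Let $D$ have unit Frobenius norm and rank at most $k$. Moving a distance $2\sqrt{rM}$ from $\mathcal G_0$ changes $\|D\|_n$ by at most $2\delta$. It changes $\langle W,D\rangle=\langle\epsilon,\mathfrak X(D)\rangle/n$ by at most $C\sqrt r\,w$.

Hence Assumption 3.1 holds on $\mathcal G$ with $\kappa=(1+\zeta)/2$ and $\rho=2$. On $\mathcal G$ we also have $\|\epsilon\|_2\le4\sigma\sqrt n$ and, using polarization for the second bound,

$$\|W\|_{(r)}\le\sqrt r\,\lambda/2,\qquad\|(\mathcal H-I)D\|_{(4r)}\le C\delta\|D\|_F\ \ (\operatorname{rank}D\le4r).\tag{C.1}$$

**Step 2: A stationary point on $\mathcal G$.** Since $\zeta<1$, the function $\frac12\|\Theta-Y\|_F^2+\mathcal P_\lambda(\Theta)$ is strongly convex. Its minimizer $\eta(Y)$ is characterized by $Y-\eta(Y)\in\partial\mathcal P_\lambda(\eta(Y))$.

The function $t+p_\lambda'(t)$ increases strictly from $\lambda$ and equals $t$ for $t\ge\nu$. By (2.3), the rank of $\eta(Y)$ is therefore the number of singular values of $Y$ exceeding $\lambda$, and those of size at least $\nu$ are left unchanged.

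Consider the map $\Psi(\Theta)=\eta(\Theta+G(\Theta))$ on the closed set

$$\mathcal S=\{\Theta:\operatorname{rank}\Theta\le2r,\ \|\Theta-\Theta^*\|_F\le4\sqrt r\,\lambda\}.$$

For $\Theta\in\mathcal S$, write $\Theta+G(\Theta)=\Theta^*+E$, where $E=W-(\mathcal H-I)(\Theta-\Theta^*)$. By (C.1), $\|E\|_{(r)}\le\sqrt r\,\lambda$. So $\gamma_r(E)\le\lambda$, and Weyl's inequality gives $\operatorname{rank}\Psi(\Theta)\le2r$.

The matrix $\Psi(\Theta)-\Theta^*$ has rank at most $3r$ and differs from $E$ by at most $\lambda$ in spectral norm. Its Frobenius norm is thus at most $2\sqrt{3r}\,\lambda$, so $\Psi$ maps $\mathcal S$ into itself. By (A.1) and (C.1),

$$(1-\zeta)\|\Psi(\Theta)-\Psi(\Theta')\|_F\le\|(\mathcal H-I)(\Theta-\Theta')\|_{(4r)}\le C\delta\|\Theta-\Theta'\|_F.$$

Hence $\Psi$ is a contraction. Its fixed point $\widetilde\Theta(z)$ is stationary. Put $\Delta=\widetilde\Theta-\Theta^*$, and define

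$$Q=\chi\cdot(\mathcal H-I)\Delta\ \text{ on }\mathcal G,\qquad Q=0\ \text{ elsewhere}.$$

We bound the fluctuation of $Q$ and then its mean.

**Step 3: Fluctuation of $Q$.** Let $\bar\sigma=\sigma+\sqrt r\,\lambda$, so that $\delta\bar\sigma\le2\sqrt r\,\lambda$. The residual $\hat\epsilon=\epsilon-\mathfrak X(\Delta)$ satisfies $\|\hat\epsilon\|_2\le C\sqrt n\,\bar\sigma$ on $\mathcal G$.

Let $z,z'\in\mathcal G$, and let $G_z,G_{z'}$ be the corresponding negative gradients. At $\widetilde\Theta=\widetilde\Theta(z)$,

$$n\big(G_{z'}(\widetilde\Theta)-G_z(\widetilde\Theta)\big)=(\mathfrak X'-\mathfrak X)^*\hat\epsilon+\mathfrak X'^*\big(\epsilon'-\epsilon-(\mathfrak X'-\mathfrak X)\Delta\big).$$

Lemma B.1, applied to the data $z'$, gives

$$\|\Delta(z')-\Delta(z)\|_F\le C\|G_{z'}(\widetilde\Theta)-G_z(\widetilde\Theta)\|_{(4r)}\le C\bar\sigma\|z'-z\|/\sqrt n.\tag{C.2}$$

Fix $A=uv^\top$ with unit vectors $u,v$, and put $f=\langle A,(\mathcal H-I)\Delta\rangle$. On $\mathcal G$ we have $|f|\le C\delta\sqrt r\,\lambda$. Changing first $\Delta$ and then $\mathcal H$ gives

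$$|f(z')-f(z)|\le C(\delta\bar\sigma+\sqrt r\,\lambda)\|z'-z\|/\sqrt n\le C\lambda\sqrt{r/n}\,\|z'-z\|.$$

The cutoff $\chi$ is $(rM)^{-1/2}$-Lipschitz and vanishes outside $\mathcal G$. So $\langle A,Q\rangle=\chi f$ is $C\lambda\sqrt{r/n}$-Lipschitz on the whole space. Gaussian concentration and (A.2) yield

$$\mathbb P\big(\|Q-\mathbb EQ\|_2>C\delta\lambda\big)\le e^{-M},\qquad\mathbb E\|Q-\mathbb EQ\|_2^2\le C\delta^2\lambda^2.\tag{C.3}$$

**Step 4: Mean of $Q$.** We use a Stein kernel, constructed as in Chatterjee (2009). For an entry $X=\phi(g)$ and an independent standard Gaussian $g'$, put

$$\tau=\phi'(g)\int_0^1\mathbb E_{g'}\phi'\big(tg+\sqrt{1-t^2}\,g'\big)\,dt\in[0,L^2].$$

The Gaussian covariance identity gives $\mathbb E[Xh(X)]=\mathbb E[\tau h'(X)]$ for Lipschitz $h$. In particular $\mathbb E\tau=1$.

Let $A_i$ be obtained by multiplying each entry of $A$ by the variable $\tau$ of the corresponding entry of $X_i$. The $A_i$ are i.i.d. and have independent entries. They satisfy $\mathbb EA_i=A$ and $\|A_i\|_F\le L^2$.

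We have $f=n^{-1}\sum_i\langle X_i,A\rangle\langle X_i,\Delta\rangle-\langle A,\Delta\rangle$. Apply the identity, entry by entry, to the Lipschitz function $\chi\langle X_i,\Delta\rangle$. All derivatives exist almost surely by Rademacher's theorem. We obtain $\langle A,\mathbb EQ\rangle=\mathbb E(I_1+I_2+I_3)$, where the terms vanish outside $\mathcal G$ and

$$I_1=\frac1n\sum_i\langle X_i,\Delta\rangle\langle A_i,\nabla_{X_i}\chi\rangle,\qquad I_2=\chi\Big\langle\frac1n\sum_iA_i-A,\Delta\Big\rangle,\qquad I_3=\frac\chi n\sum_i\langle X_i,D_i\rangle.$$

Here $D_i$ is the derivative of $\Delta$ when $X_i$ moves in the direction $A_i$, with $\epsilon$ held fixed.

*Analysis of Terms $I_1$ and $I_2$.* On $\mathcal G$ we have $\|\Delta\|_F\le4\sqrt r\,\lambda$, $\|\mathfrak X(\Delta)\|_2\le C\sqrt{nr}\,\lambda$ and $\|\nabla\chi\|\le1$. Also $\mathbb E\|n^{-1}\sum_iA_i-A\|_F^2\le L^4/n$. By Cauchy–Schwarz,

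$$\mathbb E|I_1|+\mathbb E|I_2|\le C\lambda\sqrt{r/n}\le C\delta\lambda.$$

*Analysis of Term $I_3$.* The matrix $D_i$ is a limit of matrices of rank at most $4r$, so it has rank at most $4r$. The first inequality in (C.2) gives

$$\|D_i\|_F\le\frac Cn\big\|\hat\epsilon_iA_i-\langle A_i,\Delta\rangle X_i\big\|_{(4r)}.$$

Put $a_i=\|X_i\|_{(4r)}\le2\sqrt r\|X_i\|_2$. By (A.2), $\mathbb Ea_i^4\le C(rM)^2$. Let $S$ be the operator $n^{-1}\sum_i\langle A_i,\cdot\rangle A_i$. By Cauchy–Schwarz,

$$\mathbb E|I_3|\le\frac C{n^2}\sum_i\mathbb E\Big[\chi\big(a_i|\hat\epsilon_i|+a_i^2|\langle A_i,\Delta\rangle|\big)\Big]\le\frac{C\delta\bar\sigma}{\sqrt n}+C\delta^2\big(\mathbb E[\chi^2\langle\Delta,S\Delta\rangle]\big)^{1/2}.$$

The first term is at most $C\delta\lambda$. For the second, independence of the entries gives, for every matrix $D$,

$$\langle D,(\mathbb ES)D\rangle=\langle A,D\rangle^2+\operatorname{Var}(\tau)\sum_{j,l}A_{jl}^2D_{jl}^2\le(1+L^4)\|D\|_2^2.$$

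The expected Hilbert–Schmidt norm of $S-\mathbb ES$ is at most $L^4/\sqrt n$. Therefore

$$\mathbb E[\chi^2\langle\Delta,S\Delta\rangle]\le C\,\mathbb E[\chi^2\|\Delta\|_2^2]+Cr\lambda^2/\sqrt n.$$

The last term is at most $C\lambda^2$, since $r^2\le rM\le n$.

Next, $\Delta=W-G(\widetilde\Theta)-(\mathcal H-I)\Delta$, so stationarity gives $\chi\|\Delta\|_2\le\chi\|W\|_2+\lambda+\|Q\|_2$. Whenever $\chi>0$, the design satisfies Assumption 3.1. Applying (A.2) conditionally on the design gives $\mathbb E[\chi^2\|W\|_2^2]\le Cw^2$. With (C.3), we conclude that

$$\mathbb E|I_3|\le C\delta\lambda+C\delta^2\big(\lambda+\|\mathbb EQ\|_2\big).$$

Add the three terms and take the supremum over $A$. Since $Q$ is bounded and $\delta$ is small, the term $C\delta^2\|\mathbb EQ\|_2$ can be moved to the left. This gives $\|\mathbb EQ\|_2\le C\delta\lambda$.

**Step 5: Conclusion.** With probability at least $1-Ce^{-cM}$, we have $z\in\mathcal G_0$, $\|Q\|_2\le C\delta\lambda$, and the conclusion of Theorem 3.4. On this event $\chi=1$. Also $\widetilde\Theta=\widehat\Theta$, because $\widetilde\Theta$ is stationary and has rank at most $2r\le k/2$. This proves the third bound of the theorem.

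We have $\widehat\Theta=\eta(Y)$ with $Y=\Theta^*+W-Q$, and $\|Y-\Theta^*\|_2\le\lambda$. Hence $\operatorname{rank}\widehat\Theta\le r$ and $\|\widehat\Theta-\Theta^*\|_2\le2\lambda$.

If $\gamma_r^*\ge\nu+\lambda$, then $\gamma_r(Y)\ge\nu$, and so $\gamma_r(\widehat\Theta)\ge\nu$. The oracle property follows from (B.2). □

## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma B.1

Let $D=\Theta-\Theta'$. By (A.1) and Assumption 3.1,

$$-\zeta\|D\|_F^2\le\langle G(\Theta)-G',D\rangle=\langle G(\Theta')-G',D\rangle-\|D\|_n^2\le\|G(\Theta')-G'\|_{(j)}\|D\|_F-\kappa\|D\|_F^2.$$

Rearranging gives the claim. □

### D.2 Proof of Lemma B.2

Warren (1968) proved that $q\ge d$ real polynomials of degree at most two in $d$ variables realize at most $(8eq/d)^d$ sign vectors in $\{\pm1\}^q$.

Fix $j\ge1$, put $d=j(m_1+m_2)$, and let

$$S_j=\{\mathfrak X(D)/\|\mathfrak X(D)\|_2:\ \operatorname{rank}D\le j,\ \mathfrak X(D)\ne0\}.$$

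Take $\mathcal N$ points of $S_j$ at pairwise distances at least $u\in(0,2]$. A Gaussian hyperplane through the origin separates a given pair with probability at least $u/\pi$. By a union bound, there are $q=d+\lceil2\pi u^{-1}\log\mathcal N\rceil$ vectors $g_l$ whose inner products give these points distinct sign vectors in $\{\pm1\}^q$.

Write $D=A_1A_2^\top$, where each factor has $j$ columns. Then $\langle g_l,\mathfrak X(A_1A_2^\top)\rangle$ is a quadratic polynomial in $d$ variables, so $\mathcal N\le(8eq/d)^d$. With $x=d^{-1}\log\mathcal N$, this implies $e^x\le C(1+x)/u$. Since $1+x\le2e^{x/2}$, we obtain

$$\log\mathcal N\le2d\log(2C/u).$$

By Dudley's bound, $S_j$ has Gaussian width at most $C\sqrt d$. Gaussian concentration then gives $\sup_{v\in S_j}\langle\epsilon,v\rangle\le C_0\sigma\sqrt{jM}$ with probability at least $1-e^{-jM}$. Summing over $j$, with probability at least $1-2e^{-M}$,

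$$\langle W,D\rangle\le\omega\sqrt{\operatorname{rank}D}\,\|D\|_n\qquad\text{for all }D.\tag{D.1}$$

Taking $D$ of rank one gives $\|W\|_2\le\omega\sqrt\rho$.

For the second claim we may assume $D_2\ne0$. Write $D_2=\sum_i\gamma_iu_iv_i^\top$. Consider the random matrix equal to $\|D_2\|_*u_iv_i^\top$ with probability $\gamma_i/\|D_2\|_*$, and let $\bar D$ be the average of $j$ independent copies of it. Then $\mathbb E\bar D=D_2$, $\operatorname{rank}(D_1+\bar D)\le2j$, and

$$\mathbb E\|D_1+\bar D\|_n^2\le\|D_1+D_2\|_n^2+\rho\|D_2\|_*^2/j.$$

Apply (D.1) to $D_1+\bar D$, average over $\bar D$, and use Jensen's inequality. □
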